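# Minimax Bias and Breakdown Point of Polynomial-Time Estimators for High-Dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robustness theory for penalized estimators in generalized linear models (GLMs) often describes the global minimum of a non-convex function, which may be impossible to compute. We determine how robust a polynomial-time estimator can be. The model has $s$ active coefficients and $p$ Gaussian covariates with unknown covariance, and $s\log p\ll n\le s^{2-\gamma}$. A fraction $\varepsilon$ of the responses follows an arbitrary law depending on the covariates. With unlimited computation, the direction of the coefficient vector can be estimated consistently for every $\varepsilon<1/2$. We give an explicit maximum bias curve, attain it in polynomial time, and prove that it cannot be improved in polynomial time under a bipartite planted clique conjecture. At an explicit level $\varepsilon^*$ the curve reaches the error of the zero estimator. For Poisson regression the transition is all or nothing. Below $\varepsilon^*$ a polynomial-time estimator is consistent, with the minimax rate exponent, and above it no such estimator can guarantee any correlation with the truth. If the covariates may also be contaminated, the polynomial-time breakdown point is zero.

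## 1 Introduction

Penalization makes it possible to fit GLMs with more covariates than observations, but a few outliers can ruin the fit. Robust penalized estimators have been proposed by Avella-Medina and Ronchetti (2018), Bianco et al. (2022) and Valdora and Agostinelli (2023), among others. The last of these papers studies penalized MT-estimators, which apply a bounded loss to a transformed response. In fixed dimension, it shows that contaminating a fraction $\varepsilon$ of the conditional law of the response moves the estimator by $O(\varepsilon)$, and it bounds the asymptotic breakdown point from below.

Four observations of Valdora and Agostinelli motivate our work.

- The objective has several local minima. Subsampling is too slow to find a good starting point, so they adapt the procedure of Peña and Yohai (1999).
- Boundedness says little about a penalized estimator, because equivariance is lost (Davies and Gather, 2005).
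- For Poisson responses, their breakdown bound is small when zeros are frequent.
- Good high leverage points can improve robustness.

We therefore ask for the smallest maximum bias of an estimator that can actually be computed. We say that an estimator breaks down when it loses all correlation with the true coefficients, in the spirit of the angular breakdown of Zhao et al. (2018).

Without computational constraints, minimax bias theory goes back to Huber (1964) and, for regression, to Martin et al. (1989). The closest recent work is Diakonikolas et al. (2026), on the dense linear model under the contamination considered here. They show that the tails of the covariates permit consistent estimation, while statistical query and low-degree algorithms have error at least of order $\varepsilon$. Dalalyan and Thompson (2019) attain that order, up to logarithms, in the sparse linear model. For Poisson regression, Awasthi et al. (2022) obtain error $\varepsilon\exp\{O(\sqrt{\log(1/\varepsilon)})\}$ against a stronger adversary, and Lerasle and Roche (2026) analyze maximum likelihood without outliers. With outlying covariates, the algorithms of Balakrishnan et al. (2017) use about $s^2$ observations, and Brennan and Bresler (2020) derive a corresponding barrier for linear regression from variants of planted clique. These high-dimensional results give orders of magnitude, so they do not identify a bias curve or a breakdown point.

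In this paper we find both exactly, for a class that includes linear, logistic, probit, Poisson, negative binomial and gamma regression. In the linear model with unit error variance, the optimal bias is $\varepsilon/\sqrt{1-2\varepsilon}$ until it reaches the size of the signal. In the Poisson model the barrier of order $\varepsilon$ disappears, and the optimal bias is zero up to the level given by
$$\frac{\varepsilon^*}{1-\varepsilon^*}=\sqrt{2\pi}\,\sigma\,\max_{j\ge1}\ j\,\mathbb P(y=j). \tag{1}$$
Here $\sigma$ is the standard deviation of the linear predictor and $y$ is a clean response. Beyond $\varepsilon^*$, every polynomial-time estimator breaks down under the conjecture.

Several ideas in the proofs come from earlier work.

- The use of covariate tails, and the matching of many contaminated laws in Fano's inequality, follow Diakonikolas et al. (2026).
- Hiding a direction by matching moments is due to Diakonikolas et al. (2017). See also Damian et al. (2024).
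- Our reduction combines the Gaussianization of Ma and Wu (2015) with the Bernoulli rotations of Brennan and Bresler (2020), who also consider random rotation matrices. We draw the matrix from the conditional law of the hidden covariate given the response, which preserves the exact constant.
- The estimator borrows from sliced inverse regression (Li, 1991) and maximum score estimation (Manski, 1975).

Section 2 describes the model and Section 3 the estimators. Section 4 states the results, Section 5 works out examples and Section 6 concludes. Appendix A contains the proofs and Appendix B the computational details.

## 2 Generalized linear models under contamination

Let $P_\eta$ be the law of the response when the linear predictor equals $\eta$, so that the link and any known dispersion are absorbed in the notation. Put $F_c(\eta)=P_\eta(y>c)$. We assume the following throughout.

- **A1** The laws $P_\eta$, $\eta\in\mathbb R$, have positive densities $f_\eta$ with respect to a common measure on $\mathbb R$, and $f_{\eta'}/f_\eta$ is nondecreasing when $\eta'>\eta$.
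- **A2** There is a known $c_0$ such that $F_{c_0}(\eta)$ tends to $0$ as $\eta\to-\infty$ and to $1$ as $\eta\to\infty$.

We observe $n$ independent copies of $(y,z)$, where
$$z\sim N_p(0,\Sigma),\qquad y\mid z\sim(1-\varepsilon)P_\eta+\varepsilon G(\cdot\mid z),\qquad \eta=\beta_0+z^\top\beta, \tag{2}$$
and $G$ is any conditional law on the response space. This is the neighborhood used by Valdora and Agostinelli (2023).

Write $\langle a,b\rangle=a^\top\Sigma b$ and $\|b\|=\langle b,b\rangle^{1/2}$. The usual norms carry subscripts. Fix $\beta_0\in\mathbb R$, $\sigma>0$ and $\kappa\ge2$. The class $\mathcal M_\varepsilon$ consists of the models (2) with
$$\|\beta\|_0\le s,\qquad\|\beta\|=\sigma,\qquad\lambda_{\min}(\Sigma)\ge1/\kappa,\qquad\max_j\Sigma_{jj}\le\kappa .$$
We let $n,p\to\infty$ with $s\log p/n\to0$. In the upper bounds, "w.h.p." means with probability tending to one uniformly over $\mathcal M_\varepsilon$.

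Define $\operatorname{cor}(b)=\langle b,\beta\rangle/(\sigma\|b\|)$, with $\operatorname{cor}(0)=0$. We measure error after the best rescaling:
$$\operatorname{err}(b)=\min_{a\ge0}\|ab-\beta\|=\sigma\sqrt{1-\max\{\operatorname{cor}(b),0\}^2}.$$
Shrinkage does not change this error, and breakdown corresponds to the value $\sigma$.

Throughout, $g$ is standard normal and $\phi_0=\mathbb E\max(g,0)=1/\sqrt{2\pi}$. By A1 each $F_c$ is nondecreasing. For $\delta>0$ let
$$\omega_c(t,\delta)=\frac{\mathbb E[gF_c(t+\delta g)]}{\phi_0}=\int e^{-(\eta-t)^2/(2\delta^2)}\,dF_c(\eta),\qquad\omega(t,\delta)=\sup_c\omega_c(t,\delta). \tag{3}$$
The second equality is Fubini's theorem. Thus $\omega_c\in[0,1]$ is continuous in $(t,\delta)$, nondecreasing in $\delta$ and right-continuous in $c$. The breakdown point and the bias curve will be
$$\varepsilon^*=\frac{\omega(\beta_0,\sigma)}{1+\omega(\beta_0,\sigma)},\qquad
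B(\varepsilon)=\begin{cases}\inf\Big\{\delta>0:\ \sup_t\omega(t,\delta)>\dfrac{\varepsilon}{1-\varepsilon}\Big\},&\varepsilon<\varepsilon^*,\\[2mm] \sigma,&\varepsilon\ge\varepsilon^*.\end{cases} \tag{4}$$
We have $0<\varepsilon^*\le1/2$. The function $B$ is nondecreasing, and $B(\varepsilon)<\sigma$ for $\varepsilon<\varepsilon^*$.

## 3 Penalized estimators based on leverage points

Fix an integer $K$, and let $\Gamma_K$ contain the first $K$ terms of a fixed enumeration of the dyadic rationals. Split the sample into $3K^2$ equal batches, each used at most once. We write $\mathbb E_n$ for the average over the batch in use.

**Selection.** Given nonzero candidates $b_1,\dots,b_M$, use one batch to form $\theta_j=b_j/\{\mathbb E_n(z^\top b_j)^2\}^{1/2}$. On another batch compute, for $i<j$ and $e=\theta_i-\theta_j$,
$$V_{ij}=\mathbb E_n\big[(2\,\mathbb I\{y>c_0\}-1)\operatorname{sign}(z^\top e)\,\mathbb I\{|z^\top e|>K^4\}\big].$$
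Candidate $i$ beats $j$ if $V_{ij}>0$, and otherwise $j$ beats $i$. Return a $\theta_j$ with the most wins. Each comparison uses only observations with high leverage in the direction separating the two candidates.

**The exhaustive estimator $\tilde\theta_K$.** Apply the selection to all nonzero $s$-sparse vectors whose entries are multiples of $1/(Ks)$ in $[-1,1]$.

**The polynomial-time estimator $\hat\theta_K$.** Start from $\theta=0$ and repeat the following two steps $K^2$ times.

1. For each $c\in\Gamma_K$ and each interval $I$ with endpoints in $\Gamma_K$, let $h=\mathbb I\{y>c\}\,\mathbb I\{z^\top\theta\in I\}$. On a new batch, solve
$$(\hat a,\hat b)\in\arg\min_{a,b}\ \tfrac12\mathbb E_n(h-a\,z^\top\theta-z^\top b)^2+\lambda\|b\|_1,\qquad\lambda=\Big(\frac{\log p}{ns}\Big)^{1/4}, \tag{5}$$
and put $d_h=\hat a\theta+\hat b$.
2. Replace $\theta$ by the selection among the nonzero vectors in the list $\theta$, $\theta+d_h/K$. If there are none, keep $\theta$.

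This procedure uses only $s$, $c_0$ and $K$. It does not use the link, $\Sigma$ or $\varepsilon$.

**Refitting for Poisson responses.** Put $r=\sqrt{2\log\{n/(s\log p)\}}$ and fix a small $\alpha>0$. Compute an initial direction $\theta$ on half of the sample. From the other half, keep the $N$ observations with $z_i^\top\theta>(1-\alpha)r$. With $x_i=(1,z_i^\top)^\top$, define
$$(\hat\beta_0,\hat\beta)\in\arg\min_{b\in\mathbb R^{p+1}}\ \frac1N\sum_{i=1}^N|\log(1+y_i)-x_i^\top b|+\lambda'\|b\|_1,\qquad\lambda'=\Big(\frac{\log p}{Ns}\Big)^{1/4}. \tag{6}$$
This is a penalized M-estimator on transformed responses, with weights that keep only high leverage points.

## 4 Asymptotic and robustness results

### 4.1 Consistency

Contamination causes no unavoidable asymptotic bias in the direction of $\beta$.

**Theorem 1 (Consistency).** *Let $\varepsilon<1/2$ and $\zeta>0$. For every large enough fixed $K$, $\operatorname{err}(\tilde\theta_K)\le\zeta$ w.h.p.*

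### 4.2 Maximum bias and breakdown point

**Theorem 2 (Attainable bias).** *Let $\varepsilon<1/2$ and $\zeta>0$. For every large enough fixed $K$, $\operatorname{err}(\hat\theta_K)\le B(\varepsilon)+\zeta$ w.h.p.*

The converse needs a smoothness condition and a range of sample sizes.

- **A3** $\log f_\eta(y)$ is differentiable in $\eta$, and for every $j\ge1$ there is $C_j$ such that, for all $\eta$,
$$\mathbb E_{y\sim P_\eta}\sup_{|\eta'-\eta|\le1}|\partial_{\eta'}\log f_{\eta'}(y)|^j\le C_je^{C_j|\eta|}.$$
- **C1** For some fixed $\gamma\in(0,1/3)$, $n\le s^{2-\gamma}$ and $s^{2+\gamma}\le p\le s^{1/\gamma}$.

Assumptions A1–A3 hold for Gaussian linear, logistic and probit regression. They also hold for Poisson, negative binomial and gamma regression with the log link.

We also need a hardness assumption. Consider a $km\times q$ binary matrix whose rows form $k$ known blocks of size $m$. Under $H_0$ its entries are independent fair bits. Under $H_1$, choose one uniform row from each block and a uniform set of $\ell$ columns, and reset the entries at their intersections to one.

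- **C2** Let $k,m,\ell,q\to\infty$ be polynomially related, with $k\le m^{1-c}$ and $\ell\le q^{1/2-c}$ for some $c>0$. For every sequence of polynomial-size circuits, the difference between the acceptance probabilities under $H_0$ and $H_1$ tends to zero.

This is the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3), stated with polynomial slack and for circuits. It is unproved, and only Theorem 3 uses it. A *polynomial-time estimator* is a possibly randomized algorithm that reads the data to polynomially many binary digits and runs in time polynomial in $n$ and $p$. It may depend on the family and on $s,\beta_0,\sigma,\varepsilon$.

**Theorem 3 (Optimality and breakdown).** *Assume A3, C1 and C2. Let $0<\varepsilon<1/2$ and $\zeta>0$, and let $\hat b$ be any polynomial-time estimator.*

*(a) With $B(\varepsilon-)$ denoting the left limit,*
$$\sup_{\mathcal M_\varepsilon}\mathbb P\{\operatorname{err}(\hat b)\ge B(\varepsilon-)-\zeta\}\to1 .$$

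*(b) Enlarge the class to all laws $(1-\varepsilon)P+\varepsilon H$, where $P\in\mathcal M_0$ and $H$ is any joint law of $(y,z)$. Over this class,*
$$\sup\mathbb P\{\operatorname{err}(\hat b)\ge\sigma-\zeta\}\to1 .$$

**Remark 1.** At every continuity point of $B$, the minimax bias among polynomial-time estimators is exactly $B(\varepsilon)$. Their best breakdown point is $\varepsilon^*$ for outlying responses, and zero when outlying covariates are allowed. Theorem 3 covers every polynomial-time initialization followed by polynomially many reweighted least squares steps, whatever the loss and penalty.

**Remark 2.** The same minimax value holds for the unscaled error $\|\hat b-\beta\|$. That error is at least $\operatorname{err}(\hat b)$. Conversely, $\|\hat\theta_K\|\to1$ when $\varepsilon<\varepsilon^*$, so $\{\sigma^2-B(\varepsilon)^2\}^{1/2}\hat\theta_K$ has error at most $B(\varepsilon)+\zeta$ w.h.p. for large $K$.

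### 4.3 Rate of convergence for Poisson regression

Section 5 shows that $B(\varepsilon)=0$ for $\varepsilon<\varepsilon^*$ in the Poisson model. The whole parameter can then be recovered without knowing $\beta_0$ or $\sigma$.

**Theorem 4 (Order of convergence).** *Let $P_\eta$ be Poisson with mean $e^\eta$, and let $0<\varepsilon<1/2$ and $0<\zeta<1$.*

*(a) Take $\alpha=\zeta/5$ and $K$ large. Start (6) from $\tilde\theta_K$ or, if $\varepsilon<\varepsilon^*$, from $\hat\theta_K$. Then w.h.p.*
$$|\hat\beta_0-\beta_0|+\|\hat\beta-\beta\|\le e^{-(1-\zeta)\sigma r/2}.$$

*(b) If $2\le s\le\sqrt p$, every estimator $\hat b$, whatever its cost, satisfies*
$$\sup_{\mathcal M_\varepsilon}\mathbb P\{\|\hat b-\beta\|\ge e^{-(1+\zeta)\sigma r/2}\}\to1 .$$

**Remark 3.** The minimax error is therefore
$$\exp\Big\{-(\sigma+o(1))\sqrt{\tfrac12\log\tfrac{n}{s\log p}}\Big\}$$
for every $0<\varepsilon<1/2$. Below $\varepsilon^*$, the polynomial-time estimator comes arbitrarily close to this exponent. The statistical rate does not change at $\varepsilon^*$, so the transition there is purely computational.

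## 5 Examples

By (3), it suffices to identify the distributions $F_c$. They are $N(c,1)$ in the linear model with unit error variance. For binary responses, the only nonconstant $F_c$ is the inverse link. For Poisson responses, $F_{j-1}$ is the law of the logarithm of a Gamma$(j,1)$ variable, with density $\eta\mapsto jf_\eta(j)$. This gives (1). These laws concentrate at $\log j$ as $j\to\infty$, so $\sup_t\omega(t,\delta)=1$ for every $\delta>0$.

In the table, $L$ is a standard logistic variable.

| Model | $\varepsilon^*/(1-\varepsilon^*)$ | $B(\varepsilon)$ for $0<\varepsilon<\varepsilon^*$ |
|---|---|---|
| Linear | $\sigma/\sqrt{1+\sigma^2}$ | $\varepsilon/\sqrt{1-2\varepsilon}$ |
| Probit | $\sigma e^{-\beta_0^2/(2+2\sigma^2)}/\sqrt{1+\sigma^2}$ | $\varepsilon/\sqrt{1-2\varepsilon}$ |
| Logistic | $\mathbb E\,e^{-(L-\beta_0)^2/(2\sigma^2)}$ | root $\delta$ of $\mathbb E\,e^{-L^2/(2\delta^2)}=\varepsilon/(1-\varepsilon)$ |
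| Poisson | $\sqrt{2\pi}\,\sigma\max_j j\,\mathbb P(y=j)$ | $0$ |

The AVY simulation setting of Valdora and Agostinelli has Poisson responses with $\beta_0=0$ and $\sigma=1$. For these values, numerical integration gives $\varepsilon^*\approx0.42$. Lowering the intercept to $-3$ gives $\varepsilon^*\approx0.14$. In general $\varepsilon^*\sim\sqrt{2\pi}\,\sigma\,\mathbb Ey$ as $\beta_0\to-\infty$.

Thus, in the range C1 and under C2, frequent zeros harm every polynomial-time method, although consistent estimation remains possible up to $\varepsilon=1/2$. Diakonikolas et al. (2022) found a related computational effect of class imbalance for halfspaces.

## 6 Conclusion

The one-dimensional integral (3) determines how much response contamination a polynomial-time estimator can tolerate in a sparse GLM. The upper bounds and the Poisson minimax rate are unconditional. Optimality among polynomial-time estimators rests on C2.

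The covariates are assumed Gaussian. The hard instances have an unknown covariance with one eigenvalue growing like a small power of $s$, so we prove no computational lower bound for known $\Sigma$. The value at a jump of $B$ and the optimal curve for $n\gg s^2$ remain open.

## Appendix A Proofs

Put $\theta_*=\beta/\sigma$, so that $\|\theta_*\|_1\le\sqrt{\kappa s}$. Constants do not depend on $n,p,s,\Sigma,\beta$ or $G$.

### A.1 Proof of the consistency result

**Lemma 1 (Selection).** *Let $\varepsilon<1/2$ and let $K$ be large enough. Suppose the candidates are independent of the two selection batches and $\log M=o(n)$. Then the selected vector satisfies $\|\theta\|=1+o_P(1)$ and, w.h.p.,*
$$\operatorname{cor}(\theta)\ge\max_j\operatorname{cor}(b_j)-3K^{-3}.$$

*Proof.* Chi-squared concentration and a union bound give $\max_j|\|\theta_j\|-1|=o_P(1)$. Condition on the first batch and put $\rho_j=\langle\theta_j,\theta_*\rangle$.

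Suppose $\rho_i-\rho_j\ge K^{-3}$ and let $e=\theta_i-\theta_j$, so that $K^{-3}\le\|e\|\le3$. Given $z^\top e$, the variable $z^\top\theta_*$ is normal with variance at most one and mean $z^\top e\,\langle e,\theta_*\rangle/\|e\|^2$. When $|z^\top e|>K^4$, this mean has the sign of $z^\top e$ and absolute value at least $K/9$.

By A2, for large $K$ the summand in $V_{ij}$ therefore has conditional mean at least $(1-2\varepsilon)/2$ on that event, whatever $G$ is. The event has probability at least $\mathbb P(|g|>K^7)$, a positive constant. Hoeffding's inequality and a union bound show that, w.h.p., $i$ beats $j$ for all such pairs.

Let $j_*$ maximize $\rho_j$, and suppose $\rho_i\le\rho_{j_*}-2K^{-3}$. Every $j$ beaten by $i$ has $\rho_j<\rho_i+K^{-3}$, so it is also beaten by $j_*$. Since $j_*$ beats $i$ too, $i$ cannot have the most wins. Finally, $\rho_j=\operatorname{cor}(b_j)+o_P(1)$ uniformly in $j$. ∎

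*Proof of Theorem 1.* The list satisfies $\log M\le s\log\{p(2Ks+1)\}=o(n)$. The vector $b=\beta/\|\beta\|_2$ has $\|b\|\ge\kappa^{-1/2}$. Rounding its entries to the grid moves it by at most $\sqrt\kappa/K$ in $\|\cdot\|$. For $K>\kappa$, some candidate thus has correlation at least $(1-\kappa^2/K^2)^{1/2}$. Apply Lemma 1. ∎

### A.2 Proof of the upper bound on the bias

We use Theorem 1 of Raskutti et al. (2010). For $n$ independent copies of a centered Gaussian vector $x\in\mathbb R^p$ whose coordinates have variance at most $\kappa$, with probability at least $1-Ce^{-cn}$,
$$\{\mathbb E_n(x^\top b)^2\}^{1/2}\ge\tfrac14\{\mathbb E(x^\top b)^2\}^{1/2}-9\sqrt{\kappa\log p/n}\,\|b\|_1\quad\text{for all }b. \tag{7}$$

**Lemma 2 (Penalized step).** *Fix $\theta$ with $\|\theta\|\in\{0,1\}$ and a function $h(y,z)$ with $|h|\le1$. Put $w=\theta_*-\langle\theta_*,\theta\rangle\theta$. Uniformly in $\theta$ and $h$, the vector $d=d_h$ from (5) satisfies $\|d\|\le5$ w.h.p., and*
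$$\langle d,w\rangle=\mathbb E[h\,z^\top w]+o_P(1).$$

*Proof.* Both $\lambda\sqrt s$ and $\lambda^{-1}\sqrt{\log p/n}$ equal $(s\log p/n)^{1/4}$, which tends to zero. Comparing the objective with its value at zero gives $\|\hat b\|_1\le1/(2\lambda)$. With $u=z^\top\theta$, the optimality conditions give
$$\mathbb E_n[(h-z^\top d)u]=0,\qquad\|\mathbb E_n[(h-z^\top d)z]\|_\infty\le\lambda,\qquad\mathbb E_n[(h-z^\top d)z^\top d]=\lambda\|\hat b\|_1 .$$
The third relation implies $\mathbb E_n(z^\top d)^2\le1$.

Write $z^\top d=\tilde z^\top\tilde d$, where $\tilde z=(u,\,z-u\Sigma\theta)$ and $\tilde d=(\langle d,\theta\rangle,\hat b)$. The coordinates of $\tilde z$ have variance at most $\kappa$, and $\|\tilde d\|_1\le\|d\|+1/(2\lambda)$. Applying (7) to $\tilde z$ gives $\|d\|/4\le1+o(1)(1+\|d\|)$. Hence $\|d\|\le5$ w.h.p.

The first two optimality relations give
$$|\mathbb E_n[(h-z^\top d)z^\top w]|\le\lambda\|\theta_*\|_1\to0 .$$
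Bernstein's inequality and a union bound give
$$|\mathbb E_n[z^\top d\,z^\top w]-\langle d,w\rangle|\le\|\tilde d\|_1\,\|(\mathbb E_n-\mathbb E)[\tilde z\,z^\top w]\|_\infty=O_P\big(\lambda^{-1}\sqrt{\log p/n}\big).$$
Finally, $(\mathbb E_n-\mathbb E)[h\,z^\top w]=o_P(1)$ by Chebyshev's inequality. ∎

*Proof of Theorem 2.* Since $\operatorname{err}\le\sigma$, we may assume $\varepsilon<\varepsilon^*$. Choose $\delta_1$ with $B(\varepsilon)<\delta_1<\min\{\sigma,B(\varepsilon)+\zeta\}$, and put $\rho_1=(1-\delta_1^2/\sigma^2)^{1/2}$.

*The first round.* There is a dyadic $c$ with
$$m_1=\phi_0\{(1-\varepsilon)\omega_c(\beta_0,\sigma)-\varepsilon\}>0 .$$
For large $K$ the first round includes $h=\mathbb I\{y>c\}$. With $g=z^\top\theta_*$ we have $g\,G(y>c\mid z)\ge\min(g,0)$, so $\mathbb E[hg]\ge m_1$. By Lemmas 1 and 2, the selected vector has correlation at least $\rho_0=\min(m_1/6,\rho_1/2)$ w.h.p.

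*A useful slice.* Let $\theta$ be a unit vector with correlation $\rho\in[\rho_0,\rho_1]$, and put $\delta_\rho=\sigma\sqrt{1-\rho^2}$. Then $u=z^\top\theta$ and $g=z^\top w/\sqrt{1-\rho^2}$ are independent standard normal variables, and $\eta=\beta_0+\sigma\rho u+\delta_\rho g$. For $h=\mathbb I\{y>c\}\mathbb I\{u\in I\}$, the same bound on the contamination gives
$$\mathbb E[h\,z^\top w]\ge D(\rho,c,I):=\phi_0\sqrt{1-\rho^2}\;\mathbb E\Big[\mathbb I\{u\in I\}\big\{(1-\varepsilon)\omega_c(\beta_0+\sigma\rho u,\delta_\rho)-\varepsilon\big\}\Big].$$

Since $\delta_\rho>B(\varepsilon)$, some pair $(t,c)$ satisfies $\omega_c(t,\delta_\rho)>\varepsilon/(1-\varepsilon)$, and $c$ may be taken dyadic. Since $\rho>0$, the map $u\mapsto\beta_0+\sigma\rho u$ takes the value $t$. A short interval $I$ with dyadic endpoints then gives $D(\rho,c,I)>0$.

The function $D$ is continuous in $\rho$. By compactness, there are $m_2>0$ and finitely many pairs $(c,I)$ such that, for every $\rho\in[\rho_0,\rho_1]$, one of them has $D\ge2m_2$. Neither $m_2$ nor these pairs depend on $K$, and the algorithm uses all of them once $K$ is large.

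*Progress.* Condition on the earlier batches and suppose the current correlation $\rho$ lies in $[\rho_0,\rho_1]$. Since $\|\theta\|=1+o_P(1)$, normalizing $\theta$ moves the endpoints of $I$ by $o_P(1)$ and does not otherwise affect $d_h$. By Lemma 2, w.h.p. some $d=d_h$ has $\|d\|\le5$ and $\langle d,w\rangle\ge m_2$.

Let $\theta'=\theta+d/K$. Then $\|\theta'\|\le2$, and the acute angle $\varphi$ between $\theta$ and $\theta'$ has $\sin\varphi\le6/K$. Therefore
$$\operatorname{cor}(\theta')=\rho\cos\varphi+\frac{\langle d,w\rangle}{K\|\theta'\|}\ge\rho-\frac{36}{K^2}+\frac{m_2}{2K}.$$
By Lemma 1, for large $K$ the round increases the correlation by at least $m_2/(4K)$.

The correlation thus exceeds $\rho_1$ within the $K^2$ rounds. Each later round loses at most $3K^{-3}$, because the current vector is a candidate. Hence $\operatorname{cor}(\hat\theta_K)\ge\rho_1-3/K$ w.h.p., which proves the theorem for large $K$. ∎

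### A.3 Proof of the lower bound on the bias

We first construct outliers that cancel a conditional mean. We then show that this cancellation hides a sparse direction.

**Lemma 3 (Least favorable contamination).** *Suppose $0<\varepsilon_1<1$ and $\omega(t,\delta)\le\varepsilon_1/(1-\varepsilon_1)$. There are probability laws $G_t^+$ and $G_t^-$ such that, if*
$$y\mid g\sim(1-\varepsilon_1)P_{t+\delta g}+\varepsilon_1G_t^{\operatorname{sign}(g)}, \tag{8}$$
*then $\mathbb E(g\mid y)=0$.*

*Proof.* The signed measure $\nu=\mathbb E[gP_{t+\delta g}]$ has total mass zero. By A1, $\mathbb E[gf_{t+\delta g}(y)]/\mathbb E f_{t+\delta g}(y)$ is nondecreasing in $y$, so the density of $\nu$ is positive exactly on an upper half-line. Its positive and negative parts $\nu^\pm$ therefore both have mass $\phi_0\omega(t,\delta)$. Define
$$\Lambda=\frac{1-\varepsilon_1}{\varepsilon_1\phi_0},\qquad G_t^\pm=\Lambda\nu^\mp+\{1-\Lambda\phi_0\omega(t,\delta)\}P_t .$$
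These are probability laws by the hypothesis, and they are measurable in $t$. For every Borel set $A$,
$$\mathbb E[g\,\mathbb I\{y\in A\}]=(1-\varepsilon_1)\nu(A)+\varepsilon_1\phi_0(G_t^+-G_t^-)(A)=0 .\qquad∎$$

From now on let $\ell=s-1$, $q=p-1$ and $\tau=s^{\gamma/7}$. Let $S$ be a uniform subset of $\{1,\dots,q\}$ of size $\ell$, and put $v=\mathbf 1_S/\sqrt\ell$.

**Lemma 4 (Reduction).** *Assume C1 and C2. Let $(W,a)$ have a fixed law, where $a$ is real and sub-Gaussian, $\mathbb Ea^2>0$ and $\mathbb E(a\mid W)=0$. Given $v$, draw $n$ independent copies of $(W,\tau av+\xi)$, with $\xi\sim N_q(0,I)$ independent of $(W,a)$. If $b$ is computed from these data in polynomial time, then, with the convention $0/0=0$,*
$$\psi:=\tau\,b^\top v/\|b\|_2\to0\quad\text{in probability.}$$

*Proof.* Take $m=\lceil s^{1-\gamma/3}\rceil$ and $k=\lceil2s^{1-2\gamma/3}\rceil$. Then $km\ge2n$, and $(k,m,\ell,q)$ satisfies the conditions in C2. We transform the binary matrix of C2 into data.

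*Gaussian entries.* Let $\phi$ be the standard normal density and $\mu=1/\log s$. Let $\varphi_1$ be the density of $N(\mu,1)$ conditioned on $|x|\le1/(2\mu)$. Then $\varphi_1/\phi\le e^{1/2}+o(1)<2$, so $\varphi_0=2\phi-\varphi_1$ is a density.

Replace each entry equal to $j\in\{0,1\}$ by an independent draw from $\varphi_j$, and call the result $X$. A fair bit becomes exactly standard normal, and $\varphi_1$ is within $e^{-c\log^2s}$ of $N(\mu,1)$ in total variation. Under $H_0$, $X$ is thus a standard Gaussian matrix $\Xi$. Under $H_1$, it is within $o(1)$ in total variation of
$$\mu\mathbf 1_T\mathbf 1_S^\top+\Xi,$$
where $T$ is the set of planted rows.

*A random rotation.* Independently of $X$, draw independent copies $W_1,\dots,W_{km}$ of $W$. Let $A$ be block diagonal, with $k$ blocks of size $m\times m$. Given the $W_i$, draw the entries $A_{ij}$ in these blocks independently from the law of $a$ given $W=W_i$.

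These entries are conditionally centered, and each has the unconditional law of $a$. Let $\mathcal E$ have the same block pattern, with independent random signs as entries. Conditional symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.4) give
$$\mathbb E\|A\|_{\rm op}\le2\,\mathbb E\max_{i,j}|A_{ij}|\cdot\mathbb E\|\mathcal E\|_{\rm op}\le C\sqrt{m\log s}.$$
Here we used $k\le m$ and the fact that an $m\times m$ sign matrix has norm at most $C(\sqrt m+x)$ with probability at least $1-2e^{-x^2}$.

By Markov's inequality, $\|A\|_{\rm op}\le\sqrt m\log s$ with probability tending to one. On that event, $U=\tau A/(\mu\sqrt\ell)$ satisfies
$$\|U\|_{\rm op}^2\le Cs^{-\gamma/21}\log^4s\le1$$
for large $s$. With a new standard Gaussian matrix $\Xi'$, set
$$Z=UX+(I-UU^\top)^{1/2}\Xi',$$
and set $Z=0$ off the event.

*The resulting law.* On the event, and conditionally on $A$, the $W_i$, $T$ and $S$, the matrix $U\Xi+(I-UU^\top)^{1/2}\Xi'$ is standard Gaussian. The signal becomes $\tau(A\mathbf 1_T)v^\top$. Each block contains exactly one planted row, so the pairs $(W_i,(A\mathbf 1_T)_i)$ are independent copies of $(W,a)$.

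Hence, up to $o(1)$ in total variation, the rows $(W_i,Z_i)$ follow the law in the statement under $H_1$. Under $H_0$, up to the same error, the $Z_i$ are standard Gaussian and independent of the $W_i$.

*A test.* Compute $b$ from the first $n$ rows, and accept $H_0$ if $b=0$. Otherwise let $V$ be the average of $(Z_i^\top b)^2/\|b\|_2^2$ over the next $n$ rows. Under $H_0$, $V\to1$ in probability. Under $H_1$, Chebyshev's inequality gives $V/(1+\psi^2\mathbb Ea^2)\to1$ in probability, uniformly in $\psi$.

Suppose $\mathbb P(|\psi|\ge c)$ does not tend to zero for some $c>0$. Then rejecting when $V>1+c^2\mathbb Ea^2/2$ has nonvanishing advantage. As explained in Appendix B, this test yields polynomial-size circuits, contradicting C2. ∎

*Proof of Theorem 3.* (a) We may assume $B(\varepsilon-)>\zeta$. If $\varepsilon>\varepsilon^*$, take $\varepsilon_1=\varepsilon^*$ and $\delta=\sigma$. Otherwise take $0<\varepsilon_1<\varepsilon$ and $\delta$ with $B(\varepsilon-)-\zeta<\delta<B(\varepsilon_1)$.

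Let $u$ and $g$ be independent standard normal variables, and put $\sigma_1=\sqrt{\sigma^2-\delta^2}$ and $t=\beta_0+\sigma_1u$. In both cases, (4) gives $\omega(t,\delta)\le\varepsilon_1/(1-\varepsilon_1)$ for every $u$. Given $u$, draw $y$ as in (8). Then $\mathbb E(g\mid u,y)=0$, so Lemma 4 applies with $W=(u,y)$ and $a=g$. Define
$$z=(u,\ \tau gv+\xi),\qquad\Sigma=\operatorname{diag}(1,\ I+\tau^2vv^\top),\qquad\beta=\Big(\sigma_1,\ \frac{\delta v}{\sqrt{1+\tau^2}}\Big).$$
Given $v$, we have $z\sim N_p(0,\Sigma)$, $\|\beta\|_0\le s$ and $\|\beta\|=\sigma$. Also $\lambda_{\min}(\Sigma)=1$ and $\Sigma_{jj}\le1+\tau^2/\ell\le2$.

*The law is close to a member of $\mathcal M_\varepsilon$.* For probability laws $P$ and $Q$, let $\Delta$ be the mass of $\{(1-\varepsilon)P-Q\}^+$. Then
$$\tilde Q=(1-\varepsilon)P+\frac{\varepsilon}{\varepsilon+\Delta}\{Q-(1-\varepsilon)P\}^+ \tag{9}$$
is an $\varepsilon$-contamination of $P$, at total variation distance $\Delta$ from $Q$. We apply this given $z$, with $P=P_\eta$ and $Q$ the conditional law of $y$.

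Put $\eta'=t+\delta g$. The difference $\eta-\eta'$ is centered Gaussian, with variance
$$2\delta^2\big(1-\tau/\sqrt{1+\tau^2}\big)\le\delta^2/\tau^2 .$$
Since $Q\ge(1-\varepsilon_1)\mathbb E(P_{\eta'}\mid z)$, Jensen's inequality gives
$$\mathbb E\Delta\le\mathbb E\int\{(1-\varepsilon)f_\eta-(1-\varepsilon_1)f_{\eta'}\}_+ .$$
The integrand is at most $f_\eta$. It vanishes unless $\log f_\eta-\log f_{\eta'}>a_0$, where $a_0=\log\{(1-\varepsilon_1)/(1-\varepsilon)\}>0$. By A3, Markov's inequality and the Cauchy–Schwarz inequality, for every $j$,
$$\mathbb E\Delta\le\mathbb P(|\eta-\eta'|>1)+a_0^{-j}C_j\,\mathbb E\big[|\eta-\eta'|^je^{C_j|\eta|}\big]=O(\tau^{-j}). \tag{10}$$
Taking $j$ large gives $n\,\mathbb E\Delta\to0$. For each $S$, the sample is therefore within $o(1)$ in total variation of a sample from $\mathcal M_\varepsilon$ with parameters $(\Sigma,\beta)$.

*The error.* Write $\hat b=(b_1,b)$. We have
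$$\langle\hat b,\beta\rangle=\sigma_1b_1+\delta\sqrt{1+\tau^2}\,b^\top v,\qquad\|\hat b\|\ge\max(|b_1|,\|b\|_2).$$
Lemma 4 gives $\operatorname{cor}(\hat b)\le\sigma_1/\sigma+o_P(1)$, and hence $\operatorname{err}(\hat b)\ge\delta-o_P(1)$. The probability here averages over $S$, so the supremum over $\mathcal M_\varepsilon$ is at least as large.

(b) Take $\varepsilon_1=\varepsilon/2$ and $\delta=\sigma$, and draw $y\sim P_{\beta_0+\sigma g}$. Using an independent coin, let $a=g$ with probability $1-\varepsilon_1$, and $a=-g(1-\varepsilon_1)/\varepsilon_1$ otherwise. Then $\mathbb E(a\mid u,y)=0$, so Lemma 4 applies.

Put $z=(u,\tau av+\xi)$, with $\Sigma$ and $\beta$ as above. The joint law $Q$ of $(y,z)$ dominates $1-\varepsilon_1$ times the law obtained with $a=g$. Let $P$ be the clean joint law with parameters $(\Sigma,\beta)$. The mass of $\{(1-\varepsilon)P-Q\}^+$ is again bounded as in (10). Apply (9) to these joint laws and conclude as in (a), with $\sigma_1=0$. ∎

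### A.4 Proof of the rate of convergence

*Proof of Theorem 4(a).* By Theorems 1 and 2 and Lemma 1, we may condition on an initial vector with $\operatorname{cor}(\theta)\ge1-\alpha$ and $\|\theta\|=1+o(1)$. Put $u=z^\top\theta/\|\theta\|$. The retained observations are those with $u>R$, where $(1-2\alpha)r\le R\le(1-\alpha/2)r$.

Since $n=e^{r^2/2}s\log p$ and $r\to\infty$, the Gaussian tail bound and binomial concentration give $N\ge e^{\alpha r^2/4}s\log p$ w.h.p. Condition on $N$, and let $\mathbb E'$ denote expectation given $u>R$. Then
$$\lambda'\sqrt s=\frac{\sqrt{\log p/N}}{\lambda'}\le e^{-\alpha r^2/16}. \tag{11}$$

*Clean residuals are small.* Under the conditional law, $\eta\ge(1-4\alpha)\sigma r$ with probability $1-o(1)$. By Chebyshev's inequality, a clean response then satisfies
$$|\log(1+y)-\eta|\le t_n:=re^{-(1-4\alpha)\sigma r/2}$$
with probability $1-o(1)$. Set $\chi=1$ for a clean observation satisfying this bound, and $\chi=-1$ otherwise.

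*The design is not degenerate.* For $b=(b_0,b_1)\in\mathbb R\times\mathbb R^p$, write $|b|=|b_0|+\|b_1\|$. Decompose $z^\top b_1=a_1u+a_2g$, with $g$ independent of $u$ and $a_1^2+a_2^2=\|b_1\|^2$. Then
$$\mathbb E'(x^\top b)^2=(b_0+a_1\mathbb E'u)^2+a_1^2\operatorname{Var}'(u)+a_2^2 .$$
The conditional mean and density of $u$ are both at most $R+1$, and the density bound gives $\operatorname{Var}'(u)\ge1/\{12(R+1)^2\}$. Hence $\{\mathbb E'(x^\top b)^2\}^{1/2}\ge cr^{-2}|b|$.

The variable $x^\top b$ is log-concave, so its $L^2$ norm is at most a universal multiple of its $L^1$ norm. The contamination indicator is independent of $z$. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E'[\chi|x^\top b|]\ge(1-2\varepsilon)\mathbb E'|x^\top b|-o(1)\{\mathbb E'(x^\top b)^2\}^{1/2}\ge cr^{-2}|b| .$$

The coordinates of $x$ have sub-Gaussian norm $O(r)$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) yield
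$$\sup_{\|b\|_1\le1}\Big|\frac1N\sum_i\chi_i|x_i^\top b|-\mathbb E'[\chi|x^\top b|]\Big|=O_P\big(r\sqrt{\log p/N}\big),$$
which is $o_P(\lambda')$ by (11). Thus, w.h.p., for all $b$,
$$\frac1N\sum_i\chi_i|x_i^\top b|\ge cr^{-2}|b|-\lambda'\|b\|_1 . \tag{12}$$

*The estimation error.* Let $b=(\hat\beta_0-\beta_0,\hat\beta-\beta)$, and let $J$ contain the intercept and the support of $\beta$. Optimality in (6) and the triangle inequality give
$$\frac1N\sum_i\chi_i|x_i^\top b|-2t_n\le\lambda'(2\|b_J\|_1-\|b\|_1).$$
Combine this with (12) and $\|b_J\|_1\le\sqrt{\kappa s}\,|b|$ to obtain
$$cr^{-2}|b|\le2t_n+2\lambda'\sqrt{\kappa s}\,|b| .$$
By (11), the last term can be absorbed on the left. Hence $|b|\le Cr^2t_n\le e^{-(1-5\alpha)\sigma r/2}$ for large $n$. ∎

*Proof of Theorem 4(b).* Take $\Sigma=I$, $\alpha=\zeta/3$, $R=(1+\alpha)r$ and $\delta=e^{-(1+2\alpha)\sigma r/2}$. The sparse Varshamov–Gilbert lemma gives a set $\mathcal W$ of $(s-1)$-sparse unit vectors in $\mathbb R^{p-1}$, with pairwise distances at least $1/2$ and $\log|\mathcal W|\ge cs\log p$.

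For $w\in\mathcal W$ let $\beta_w=(\sqrt{\sigma^2-\delta^2},\delta w)$. Write $z=(u,z')$, $g=w^\top z'$ and $t=\beta_0+\sqrt{\sigma^2-\delta^2}\,u$, so that $\eta=t+\delta g$.

The Poisson family satisfies $\sum_y|\partial_\eta f_\eta(y)|=\mathbb E_\eta|y-e^\eta|\le e^{\eta/2}$. Uniformly over $u\le R$, it follows that
$$\sum_y\sup_{|a|\le R}f_{t+\delta a}(y)\le1+2\delta R\,e^{(t+\delta R)/2}=1+o(1).$$
For large $n$ we can therefore choose probability mass functions $f^0_u$, not depending on $w$, with
$$f^0_u(y)\ge(1-\varepsilon)\,\mathbb I\{u\le R\}\sup_{|a|\le R}f_{t+\delta a}(y)+\frac{\varepsilon}{2(y+1)(y+2)} .$$

Let $E_w=\{u>R\}\cup\{|g|>R\}$. Define $Q_w$ by drawing $y$ from $P_\eta$ on $E_w$, and from $f_u^0$ elsewhere. Then $Q_w\in\mathcal M_\varepsilon$, with slope $\beta_w$. Let $Q_0$ draw $y$ from $f^0_u$ everywhere.

The Kullback–Leibler divergence satisfies
$$\operatorname{KL}(P_\eta,f^0_u)\le\log(2/\varepsilon)+2\,\mathbb E_\eta\log(y+2)\le C+2|\eta| .$$
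Since $\mathbb P(E_w)\le3e^{-R^2/2}$, Hölder's inequality gives
$$n\operatorname{KL}(Q_w,Q_0)\le Cn\,\mathbb P(E_w)^{1/(1+\alpha)}\le Ce^{-\alpha r^2/2}s\log p=o(\log|\mathcal W|).$$
By Fano's inequality, the largest probability over $w$ that $\|\hat b-\beta_w\|\ge\delta/4$ tends to one. Finally, $\delta/4\ge e^{-(1+\zeta)\sigma r/2}$ for large $n$. ∎

## Appendix B Computational details

For fixed $K$, computing $\hat\theta_K$ takes $O(K^5)$ convex quadratic programs and a bounded number of empirical averages. Problem (6) is a linear program. Both estimators therefore run in polynomial time. As usual, we disregard rounding in the upper bounds. The sample sizes required by Lemma 1 grow very quickly with $K$, so $\hat\theta_K$ establishes the asymptotic optimum and is not proposed as a practical procedure.

It remains to turn the test in Lemma 4 into a circuit. Draw in advance the $W_i$, the matrices $A$ and $\Xi'$, the estimator's random bits, and one value from each of $\varphi_0$ and $\varphi_1$ for every matrix entry. These draws are independent of the binary input. Given them, $Z$ is an affine function of that input, and its coefficients are polynomially bounded with probability tending to one.

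Up to $o(1)$ in total variation for the whole matrix, every entry of $Z$ has a density bounded by one. Rounding the coefficients to a sufficiently large polynomial number of digits thus leaves all digits read by the estimator unchanged, with probability tending to one. Its effect on $V$ is negligible. By averaging, some fixed value of the advance draws preserves the advantage of the test. Hard-wiring that value gives a polynomial-size circuit, so no assumption on efficient sampling from $P_\eta$ is needed.
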